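# Finite Termination in Non-Degenerate Gridless Sparse Recovery: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courbot and Colicchio state that two algorithms for the Beurling LASSO terminate finitely: their Boosted Sliding Frank-Wolfe solver (BSFW) and a homotopy method built on it. With exactly solved subproblems, the first statement is false, as we show by an example with one spike and two pixels. It becomes true when the threshold that triggers a local descent is raised from $1$ to $1+\tau$, for any $\tau>0$. We prove this for a $C^2$ kernel and a non-degenerate certificate with interior saturation points, using one quadratic identity and a counting argument. The proof also covers the ordinary Sliding Frank-Wolfe algorithm, holds in every dimension, and needs neither weak-* convergence nor uniqueness of the solution. A single comparison then bounds the number of homotopy iterations, provided the target residual is strictly feasible and the inner solves terminate. The output solves the constrained problem at the residual level it attains.

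**Key words.** Beurling LASSO, Sliding Frank-Wolfe, homotopy algorithm, finite termination

## 1. Introduction

### 1.1. Observation model and hypotheses

Let $\mathbf y\in\mathbb R^S$ be an image and $\mathcal D\subset\mathbb R^D$ a compact set of parameters. A unit atom at $\theta\in\mathcal D$ is observed as $\varphi(\theta)\in\mathbb R^S$, and a signed measure $\mu$ as

$$\Phi\mu=\int_{\mathcal D}\varphi\,d\mu .$$

We assume that $\varphi$ is continuous on $\mathcal D$ and $C^2$ in its interior. We write $M=\max\|\varphi\|$, $\Phi^\top p=\langle\varphi(\cdot),p\rangle$, and $|\mu|$ for the total variation norm. All algorithms are understood in exact arithmetic, with exactly solved subproblems.

### 1.2. Gridless sparse recovery

For $e>0$ and $\lambda>0$, the constrained and penalized forms of the Beurling LASSO (BLASSO) are

$$\min_\mu\ |\mu|\quad\text{subject to}\quad\|\mathbf y-\Phi\mu\|\le e,\tag{$\mathcal P_1$}$$

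$$\min_\mu\ C_\lambda(\mu),\qquad C_\lambda(\mu)=\tfrac12\|\mathbf y-\Phi\mu\|^2+\lambda|\mu|.\tag{$\mathcal P_\lambda$}$$

Conditional gradient solvers for $(\mathcal P_\lambda)$ insert one atom per iteration [3]. Refitting all the weights after each insertion gives an exchange method [8], and such methods converge linearly under suitable non-degeneracy assumptions [9, 12]. The Sliding Frank-Wolfe algorithm (SFW) also moves the atoms by a local descent. Denoyelle, Duval, Peyré and Soubies proved that it stops when the solution is unique and its certificate is non-degenerate [6, Theorem 3].

Courbot and Colicchio obtained BSFW by omitting most of these descents. Their first note [4] remarks that the guarantees of SFW are then lost. Their later paper asserts finite termination [5, Proposition 2.1], by an adaptation of the proof in [6].

### 1.3. Homotopy

Homotopy methods, which for the LASSO go back to [11], lower $\lambda$ until the residual is small enough. A gridless version is given in [5] and extended to other data terms in [10]. Its finite termination is the second result of [5], namely Proposition 3.1. In regularization theory, this way of choosing $\lambda$ is called the sequential discrepancy principle [1].

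### 1.4. This paper

Neither proposition of [5] holds literally, so we prove corrected statements and show why each correction is needed. Section 2 treats the solver, whose threshold must be raised by an arbitrarily small amount. Section 3 treats the homotopy, which needs a strictly feasible target and gives optimality at the attained residual. Section 4 presents the counterexample for the original threshold. The proofs are in the appendices and rely on no cited result.

The only earlier termination argument for these solvers that we know is that of [6], followed in [5, Appendix A]. It starts from the Frank-Wolfe convergence rate and extracts a weak-* limit. It identifies this limit by lower semicontinuity and uniqueness, and then shows that the iterates eventually carry mass near *every* spike of the solution. The curvature of the certificate concludes the proof.

We keep only the curvature step, for which see also [7] and [9, Proposition 3.7]. The rest can be avoided because it does not matter which spikes have been found. Near the optimum, the objective value after a descent depends only on the *set* of spikes that have an atom nearby. There are finitely many such sets, while the objective decreases strictly.

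This type of counting is classical for active-set methods such as Wolfe's [13]. The decrease estimate (A.1) is the usual one for conditional gradient methods [3]. The comparison (B.1) is standard for the discrepancy principle [1], and we claim no novelty for it.

## 2. The boosted SFW solver

In this section $\lambda$ is fixed and $C=C_\lambda$.

### 2.1. Certificates

The certificate of a measure $\mu$ is the function

$$\eta_\mu=\tfrac1\lambda\Phi^\top(\mathbf y-\Phi\mu).$$

For $\mu=\sum_jw_j\delta_{x_j}$, with finitely many distinct atoms and nonzero weights,

$$\partial_{w_j}C=\lambda\big(\operatorname{sgn}w_j-\eta_\mu(x_j)\big),\qquad \nabla_{x_j}C=-\lambda w_j\nabla\eta_\mu(x_j),\tag{2.1}$$

the second formula being for interior $x_j$. We call $\mu$ *fitted* if $\eta_\mu(x_j)=\operatorname{sgn}w_j$ for all $j$. We call it *stationary* if, in addition, $\nabla\eta_\mu$ vanishes at its interior atoms. By (2.1), minimizing $C$ over the weights gives a fitted measure. A *local descent* is any procedure that returns a stationary measure without increasing $C$.

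Let $\mu^*$ be a finitely supported solution of $(\mathcal P_\lambda)$. Its certificate $\eta_\lambda=\eta_{\mu^*}$ is *non-degenerate* if there are interior points $\theta_1,\dots,\theta_N$ of $\mathcal D$ such that

$$|\eta_\lambda(\theta_n)|=1,\qquad\det\nabla^2\eta_\lambda(\theta_n)\ne0,\qquad|\eta_\lambda|<1\ \text{ on }\mathcal D\setminus\{\theta_1,\dots,\theta_N\}.\tag{2.2}$$

This is condition (2.2) of [5], in the multidimensional form of [6, Definition 7], except that we do not require $\mu^*$ to charge every $\theta_n$. Interiority is implicit in [5], whose proof uses the vanishing of $\eta'$ at the spikes. Remark A.1 discusses boundary spikes.

Our main tool is an elementary relative of the duality gap decomposition (see, *e.g.*, [2, Theorem 1]). A fitted $\mu$ satisfies $\int\eta_\mu\,d\mu=|\mu|$. Expanding the square in $C$ therefore gives, for every measure $\nu$,

$$C(\nu)-C(\mu)=\tfrac12\|\Phi(\nu-\mu)\|^2+\lambda\Big(|\nu|-\int\eta_\mu\,d\nu\Big).\tag{2.3}$$

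In particular, for fitted $\mu$,

$$|\eta_\mu|\le1\ \text{ on }\operatorname{supp}\nu\quad\Longrightarrow\quad C(\nu)\ge C(\mu).\tag{2.4}$$

### 2.2. Boosting with a threshold

> **Algorithm 2.1.** BSFW($\tau$), for $0\le\tau\le\infty$.
>
> Start from a finitely supported $\mu^{[0]}$. For $k=1,2,\dots$:
>
> 1. Choose a maximizer $x^{[k]}$ of $|\eta_{\mu^{[k-1]}}|$ on $\mathcal D$.
> 2. Let $\mu^{[k]}$ minimize $C$ among measures supported in $\operatorname{supp}\mu^{[k-1]}\cup\{x^{[k]}\}$.
> 3. If $\|\eta_{\mu^{[k]}}\|_\infty\le1+\tau$, replace $\mu^{[k]}$ by the result of a local descent.
> 4. If $\|\eta_{\mu^{[k]}}\|_\infty\le1$, stop.
>
> Atoms of zero weight are always discarded.

From a start whose certificate has norm greater than $1$, the choice $\tau=\infty$ performs the operations of SFW, and $\tau=0$ performs those of [5, Algorithm 2.2]. Since the weights are signed, we read $\max\eta$ in [5] as $\|\eta\|_\infty$. The two readings agree in our counterexample.

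### 2.3. Convergence analysis

**Proposition 2.1** (Finite termination). *Let $\mu^*$ be a finitely supported solution of $(\mathcal P_\lambda)$ satisfying (2.2), and let $0<\tau\le\infty$. From any finitely supported start, BSFW($\tau$) stops after finitely many iterations at a solution of $(\mathcal P_\lambda)$. If the solution is unique, the output is $\mu^*$.*

The output is an exact solution, since $\tau$ only decides when a descent is attempted. The next result shows that the correction keeps the purpose of boosting, which is to save descents.

**Proposition 2.2** (One descent suffices). *Under the same hypothesis on $\mu^*$, there is $\tau_0>0$, depending on the problem but not on the start, such that BSFW($\tau$) performs exactly one local descent whenever $0<\tau\le\tau_0$.*

Appendix A proves both propositions.

## 3. Homotopy embedding

### 3.1. The algorithm

As in [5], we identify a target on the standard deviation of the residual with a target $e=\sqrt S\,\sigma_{\rm target}$ on its norm. Algorithm 3.1 of [5] then reads as follows.

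> **Algorithm 3.1.** Homotopy, with parameters $e>0$ and $c>0$.
>
> Set $\lambda_0=\|\Phi^\top\mathbf y\|_\infty$ and $\mu_{[0]}=0$. For $t=0,1,\dots$:
>
> 1. Let $e_t=\|\mathbf y-\Phi\mu_{[t]}\|$. If $e_t<e$, stop.
> 2. Set $\lambda_{t+1}=\|\Phi^\top(\mathbf y-\Phi\mu_{[t]})\|_\infty/(1+c)$.
> 3. Obtain $\mu_{[t+1]}$ by running Algorithm 2.1 on $(\mathcal P_{\lambda_{t+1}})$ from $\mu_{[t]}$.

### 3.2. Convergence analysis

**Proposition 3.1.** *Suppose that some measure $\nu$ satisfies $\rho:=\|\mathbf y-\Phi\nu\|<e$, and that each call in step 3 terminates. Then Algorithm 3.1 stops at an index $T$ no larger than the first integer $t\ge0$ with*

$$2\lambda_0|\nu|<(1+c)^t(e^2-\rho^2).\tag{3.1}$$

*Its output has residual $e_T<e$ and solves $(\mathcal P_1)$ with tolerance $e_T$.*

The proof is in Appendix B. By Proposition 2.1, the calls in step 3 terminate if $\tau>0$ and each problem visited has a finitely supported solution satisfying (2.2). Section 4 shows that they need not terminate if $\tau=0$.

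The other two differences from [5, Proposition 3.1] are also forced.

- Strict feasibility is necessary: if the algorithm stops, its output is such a measure $\nu$.
- A nonzero output never minimizes $(\mathcal P_1)$ with the tolerance $e$ itself. For small $\epsilon>0$, the measure $(1-\epsilon)\mu_{[T]}$ is still feasible and has smaller mass.

## 4. A counterexample for the original threshold

With $\tau=0$, a descent starts only from a fitted measure with $\|\eta_\mu\|_\infty\le1$. By (2.4), such a measure is already optimal. The atoms are therefore never moved until the problem has been solved by insertions alone, and this may never happen.

**Proposition 4.1.** *Let*

$$\mathcal D=[-\tfrac12,\tfrac12],\qquad\varphi(\theta)=(1-\theta^2,\ 1+\theta),\qquad\mathbf y=(2,1),\qquad\lambda=1 .$$

*Then $\delta_0$ is the unique solution of $(\mathcal P_\lambda)$, and its certificate $1-\theta^2$ is non-degenerate. Nevertheless, BSFW(0) started from the zero measure never stops. Each iterate with $k\ge1$ is a single positive atom at a nonzero position.*

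Appendix C gives the iterates explicitly. They involve no ties, and all their certificates are positive.

The proof in [5, Appendix A] breaks at its third step, which infers from $\eta^{[k]}\to\eta_\lambda$ that $\|\eta^{[k]}\|_\infty<1$ for some $k$. The limit has norm $1$, and here the norms approach $1$ strictly from above.

The example also affects the homotopy. It has $\lambda_0=25/8$, so $c=17/8$ gives $\lambda_1=1$. With $\tau=0$ and $e\le\|\mathbf y\|$, the first call in step 3 never returns.

## 5. Discussion

Under (2.2), finite termination comes from the fact that the minimum of $C$ is isolated among its values at stationary measures. Insertions bring the objective close to the minimum, and a descent then has to reach it exactly. Any positive $\tau$ ensures that this descent takes place.

These results concern exact computation and do not bear on the timings reported in [5]. It would be useful to estimate $\tau_0$ from the data.

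## Appendix A. Finite termination of BSFW($\tau$) for $\tau>0$

**Proof of Proposition 2.1.** Every $\mu^{[k]}$ with $k\ge1$ is fitted, so any output is a solution by (2.4). Suppose that the algorithm never stops. For $k\ge1$, put $\eta_k=\eta_{\mu^{[k]}}$ and $\varepsilon_k=\|\eta_k\|_\infty-1>0$.

*First step: decrease.* Let $x=x^{[k+1]}$, $a=\lambda\varepsilon_k/M^2$, and $\nu=\mu^{[k]}+a\operatorname{sgn}(\eta_k(x))\,\delta_x$. This measure competes in step 2 of the next iteration, and $|\nu|-\int\eta_k\,d\nu\le-a\varepsilon_k$. By (2.3),

$$C(\mu^{[k+1]})-C(\mu^{[k]})\le\tfrac12a^2M^2-\lambda a\varepsilon_k=-\frac{\lambda^2\varepsilon_k^2}{2M^2}<0.\tag{A.1}$$

Since $C\ge0$, it follows that $\varepsilon_k\to0$. Taking $\nu=\mu^*$ in (2.3) then gives

$$\tfrac12\|\Phi(\mu^{[k]}-\mu^*)\|^2\le\lambda\varepsilon_k|\mu^*|\longrightarrow0.\tag{A.2}$$

*Second step: concavity.* By (2.2), each $\theta_n$ is an interior maximum of $|\eta_\lambda|$ with an invertible, hence negative definite, Hessian. Choose closed balls $B_n\subset\operatorname{int}\mathcal D$, centered at the $\theta_n$, on which $\eta_\lambda\ne0$ and $\nabla^2|\eta_\lambda|$ is negative definite. Outside these balls, $|\eta_\lambda|$ is bounded away from $1$ by compactness.

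We have $\eta_\mu-\eta_\lambda=\langle\varphi(\cdot),\Phi(\mu^*-\mu)\rangle/\lambda$, with $\varphi$ bounded on $\mathcal D$ and $\nabla^2\varphi$ bounded on the balls. So there is $r>0$ such that, whenever $\|\Phi(\mu-\mu^*)\|<r$, the function $|\eta_\mu|$ is less than $1$ outside the balls, and is $C^2$ and concave on each ball.

*Third step: counting.* Let $\Sigma$ be the set of stationary measures with $\|\Phi(\mu-\mu^*)\|<r$, and let $\mu\in\Sigma$. At an atom of $\mu$ we have $|\eta_\mu|=1$. The atom therefore lies in a ball, where it is a critical point of the concave function $|\eta_\mu|$. Hence $|\eta_\mu|\le1$ on every ball that contains an atom of $\mu$.

If two members of $\Sigma$ occupy the same balls, (2.4) thus applies in both directions, and their objective values are equal. Consequently,

$$C\text{ takes at most }2^N\text{ values on }\Sigma.\tag{A.3}$$

For all large $k$ we have $\varepsilon_k\le\tau$, so iteration $k$ cannot have skipped its descent. Together with (A.2), this gives $\mu^{[k]}\in\Sigma$ for all large $k$. The strict decrease (A.1) contradicts (A.3). ∎

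**Proof of Proposition 2.2.** The solution $\mu^*$ is fitted and $\|\eta_\lambda\|_\infty\le1$, so (2.3) gives

$$\tfrac12\|\Phi(\nu-\mu^*)\|^2\le C(\nu)-C(\mu^*)\quad\text{for all }\nu.\tag{A.4}$$

Every stationary $\nu$ with $C(\nu)<C(\mu^*)+r^2/2$ therefore lies in $\Sigma$. By (A.3), there is $\gamma>0$ such that every stationary $\nu$ with $C(\nu)<C(\mu^*)+\gamma$ is a solution. Its certificate is then $\eta_\lambda$, by (A.4).

Choose $\tau_0>0$ with $\lambda\tau_0|\mu^*|<\gamma$, and let $0<\tau\le\tau_0$. The algorithm stops, and its last iteration contains a descent, so there is a first descent. This descent starts from a fitted $\mu$ with $\|\eta_\mu\|_\infty\le1+\tau_0$. By (2.3),

$$C(\mu)-C(\mu^*)\le\lambda\tau_0|\mu^*|<\gamma .$$

It thus returns a solution with certificate $\eta_\lambda$, and step 4 stops the algorithm. ∎

**Remark A.1** (Boundary spikes). Suppose that $\mathcal D$ is convex and $\varphi$ is $C^2$ on a neighborhood of $\mathcal D$. Include in stationarity the constrained first-order condition $\langle\nabla|\eta_\mu|(x),\theta-x\rangle\le0$, for every atom $x$ and every $\theta\in\mathcal D$. The same proof, with $B_n\cap\mathcal D$ in place of $B_n$, then allows boundary points $\theta_n$ at which $\nabla^2|\eta_\lambda|$ is negative definite.

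In dimension one, the only other possibility for an endpoint with $\eta_\lambda''(\theta_n)\ne0$ is $\eta_\lambda'(\theta_n)\ne0$. For small $B_n$ and $r$, the function $|\eta_\mu|$ then increases strictly towards that endpoint. The endpoint is the only possible atom of $\mu\in\Sigma$ in $B_n$, and it maximizes $|\eta_\mu|$ there, so the proof applies again. We make no claim about other boundary cases.

## Appendix B. Finite termination of the homotopy algorithm

**Proof of Proposition 3.1.** If $\Phi^\top(\mathbf y-\Phi\mu_{[t]})=0$, then $\mu_{[t]}$ minimizes the residual, so $e_t\le\rho<e$ and the algorithm stops. Hence step 2 only produces positive parameters. If $\lambda_0=0$, the algorithm stops at once with the zero measure and the claim is clear. Assume now that $\lambda_0>0$.

Each $\mu_{[t]}$ is fitted for $\lambda_t$ and satisfies $\|\Phi^\top(\mathbf y-\Phi\mu_{[t]})\|_\infty\le\lambda_t$, by the definition of $\lambda_0$ or by the stopping test of the solver. Thus $\lambda_{t+1}\le\lambda_t/(1+c)$, and $\mu_{[t]}$ minimizes $C_{\lambda_t}$ by (2.4). Comparing with $\nu$ gives

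$$e_t^2\le2C_{\lambda_t}(\mu_{[t]})\le2C_{\lambda_t}(\nu)\le\rho^2+\frac{2\lambda_0|\nu|}{(1+c)^t}.\tag{B.1}$$

The right-hand side is less than $e^2$ as soon as (3.1) holds, which bounds $T$.

Finally, if $\|\mathbf y-\Phi\mu\|\le e_T$, then $C_{\lambda_T}(\mu_{[T]})\le C_{\lambda_T}(\mu)$ implies $|\mu_{[T]}|\le|\mu|$. ∎

## Appendix C. Non-termination of BSFW(0)

**Proof of Proposition 4.1.** We use the equality case of (2.3). Suppose that $w\delta_s$ is fitted, with $w\ne0$, and that its certificate has modulus less than $1$ on $E\setminus\{s\}$, where $E\ni s$ is closed. Then $w\delta_s$ is the unique minimizer of $C$ among measures supported in $E$. Indeed, both terms in (2.3) are nonnegative. The second vanishes only if $\nu$ is supported at $s$, and the first then fixes the weight, since $\varphi(s)\ne0$.

*The solution.* The residual of $\delta_0$ is $(1,0)$, so its certificate is $1-\theta^2$. Thus $\delta_0$ is fitted, is the unique solution, and satisfies (2.2).

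*A family of fitted atoms.* For $0<|t|\le\frac14$, set

$$\beta=\frac{1-t-t^2}{2-t^2+t^3},\qquad b=-t\beta,\qquad a=1+t+(1-t)b,\qquad\nu_t=\frac{1-b}{1+t}\,\delta_t .$$

The residual of $\nu_t$ is $(a,b)$, so its certificate is

$$q_t(\theta)=(1+\theta)\big(a(1-\theta)+b\big).$$

Substituting $\theta=t$ gives

$$q_t(t)=1+t(1-t-t^2)+(2-t^2+t^3)\,b=1 .$$

The numerator of $\beta$ lies in $(0,\frac54]$ and its denominator exceeds $\frac{15}8$, so $0<\beta<\frac23$. It follows that $|b|<\frac16$ and $a=1+t\big(1-(1-t)\beta\big)\ge\frac34$. In particular, $\nu_t$ has a positive weight and is fitted.

On $\mathcal D$ we have $a(1-\theta)+b>\frac38-\frac16>0$. So $q_t$ is a strictly concave parabola, positive on $\mathcal D$. Its vertex $f(t)=b/(2a)$ satisfies

$$0<|f(t)|<\tfrac12|t|.\tag{C.1}$$

*The iteration.* The zero measure has the positive certificate $3+\theta-2\theta^2$, with maximum $25/8>1$ at $\frac14$. Hence $\mu^{[1]}=\nu_{1/4}$.

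Suppose that step 2 has produced $\nu_t$, with $0<|t|\le\frac14$, and put $s=f(t)$. Since $s\ne t$, we have $\|q_t\|_\infty=q_t(s)>q_t(t)=1$. The algorithm neither descends nor stops, and it next inserts $s$. Applying (C.1) to $t$ and to $s$ gives

$$|t-f(s)|>2|s|-\tfrac12|s|=\tfrac32|s|>|s-f(s)| .$$

Thus $t$ is farther than $s$ from the vertex of $q_s$, and $0<q_s(t)<q_s(s)=1$. By the opening observation with $E=\{s,t\}$, step 2 returns $\nu_s$.

By induction, $\mu^{[k]}=\nu_{t_k}$ for all $k\ge1$, where $t_1=\frac14$ and $t_{k+1}=f(t_k)$. No $t_k$ is zero, by (C.1), and the algorithm never stops. ∎
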